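\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\Opt}{\mathrm{Opt}^*}
\newcommand{\WOpt}{\widetilde{\mathrm{Opt}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\normalfont Perturbing the Perturbation: Wild Refitting for Arbitrary Training Algorithms under Bregman Losses}
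\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wild refitting bounds the optimism, and hence the excess risk, of a predictor by retraining on perturbed labels. Existing guarantees require the training procedure to minimize the empirical risk exactly. We remove this requirement. For every training algorithm, three refits give a two-sided, finite-sample estimate of the realized optimism under a Bregman loss in the fixed design. The error is at most the square root of the excess risk times an observable quantity, plus an observable remainder. The noise may be heteroskedastic, asymmetric and heavy-tailed, and multiclass cross-entropy is covered. Two of the refits use opposite perturbations. The third switches off a small part of the perturbation, and this controls the pilot error without reference to any function class. For smooth algorithms with $d\le\sqrt{n/\log n}$ degrees of freedom and excess risk $O(d/n)$, the error is $O(\sqrt d/n)$. Lower bounds show that each leading term of our bound is needed, even with complete knowledge of the algorithm.
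\end{abstract}
\noindent\rule{\textwidth}{1pt}

\section{Introduction}
A fitted predictor looks better on its training labels than on new ones, because it has partly fitted the noise. This effect is measured by its \emph{optimism}, and bounding the optimism is the main step in bounding the excess risk. Classical theory does so through the complexity of a function class, which is of little help for modern models. Wild refitting \citep{W25} retrains on artificial labels instead, and observes how much of the artificial noise is fitted.

\citet{HS25a} carried this idea to Bregman losses. Their main theorem states that, with high probability,
\begin{equation}\label{eq:old}
|\text{true optimism}|\le|\text{wild optimism}|+\text{pilot error}+\text{deviation term}.
\end{equation}
It assumes scalar symmetric noise and a smooth, strongly convex potential. The perturbation must be tuned to an upper bound on the unknown estimation error. The pilot error is a supremum that involves the unknown regression function, and they leave its control as an open problem.

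Above all, the training procedure must return an exact global minimizer of the empirical risk. Later work on wild refitting keeps this hypothesis. It excludes stochastic gradient descent on a neural network, early stopping, boosting and nearest neighbors, and \eqref{eq:old} is false without it (Proposition~\ref{prop:fail}). This leads to our question:
\begin{center}
\emph{Can a few refits determine the optimism of a predictor\\ when nothing is known about the algorithm that trained it?}
\end{center}

\paragraph{Our Contribution}
We construct a wild optimism $\WOpt$ from three refits. Theorem~\ref{thm:main} shows that, for every algorithm and with high probability, the true optimism $\Opt$ satisfies
\[
|\Opt-\WOpt|\le 2h\sqrt{\text{excess risk}}+R,
\]
where $h$ and $R$ are computed from the refits and from a priori bounds on the noise and the loss. This improves \eqref{eq:old} in four ways.
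\begin{enumerate}
\item The algorithm need not minimize anything, and it need not be stable or continuous.
\item The bound is two-sided. For smooth algorithms its error is of smaller order than the complexity $d/n$ (Theorem~\ref{thm:rate}), whereas \eqref{eq:old} loses a constant factor already for least squares.
\item No radius has to be guessed, and the pilot error is bounded rigorously. Solving the inequality gives a computable excess risk bound (Corollary~\ref{cor:risk}).
\item Symmetry and smoothness are replaced by a variance and a tail condition, and outputs may be vectors. For cross-entropy with predicted probabilities at least $e^{-b}$, the constants in these conditions are linear in $b$, while the smoothness constant is of order $e^b$.
\end{enumerate}
Theorem~\ref{thm:lower} shows that none of the three terms of $h$ can be dropped. Our statistic differs from the one in \eqref{eq:old}. It needs a recentering predictor chosen independently of the labels, for which a constant will do, and the remainder $R$ depends on the size of the prediction set.

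\paragraph{Paper Structure}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:main} states the main guarantee, and Section~\ref{sec:sharp} examines its accuracy. Proofs are in the appendices.

\paragraph{Notations}
Let $[n]=\{1,\dots,n\}$. For real numbers $a_i$, put $P_na=\frac1n\sum_ia_i$ and $\|a\|_n=(P_na^2)^{1/2}$. We will draw random sets $S,T\subset[n]$ with inclusion probabilities $p$ and $q$, and we put
\[
P_Sa=\frac1{pn}\sum_{i\in S}a_i,\quad P_Ta=\frac1{qn}\sum_{i\in T}a_i,\quad \|a\|_S=(P_Sa^2)^{1/2},\quad\|a\|_T=(P_Ta^2)^{1/2}.
\]
The entrywise product is $\odot$, and $\Phi$ is the standard normal distribution function. Throughout, $0<\delta\le1/16$ and $L=\log(1/\delta)$. All maps are measurable.

\section{Related Works}\label{sec:related}
Three lines of work are relevant: wild refitting, covariance penalties, and validation on hidden labels.

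\emph{Wild refitting} was introduced by \citet{W25} for least squares and extended to Bregman losses by \citet{HS25a}, whose setting we follow. \citet{HS25b} treat smooth, strongly convex losses and asymmetric sub-Gaussian noise, using two refits with opposite signs over a convex class. Under further conditions, including a lower bound on the noise variance, they bound the pilot error by a multiple of the wild optimism. \citet{HS26} use small refits and reach the random design, for least squares over classes with Fourier decay. All four papers prove upper bounds for exact minimizers, and they use minimization to turn a refit into a supremum over the class. Our argument contains no such supremum.

\emph{Covariance penalties} estimate the expected optimism \citep{Stein81,Efron04}. The coupled bootstrap \citep{Tian20,OLT21,OLT22} applies to any algorithm. It relies on Gaussian or Poisson noise and is unbiased for the expected error of a noisier problem. \citet{LPS24} reduce its variance by antithetic randomization, and we borrow from them the cancellation of first-order terms between opposite perturbations. For linear regression, \citet{KSS20} handle unknown heteroskedasticity by leave-out formulas. Here neither the noise law nor the algorithm is known, and the target is the realized optimism of the original fit.

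\emph{Validation on hidden labels} rests on the fact that a prediction is independent of any noise it has not seen. This underlies cross-validation \citep{Stone74} and denoising by masking \citep{BR19}. \citet{FZ20} compare fits with and without an example to measure memorization. A guarantee for a surrogate model can also be transferred to the model of interest by paying for their disagreement \citep{K05,BZG26,GZDL26}. The simpler of our two bounds on the pilot error is a localized, fixed-design version of that transfer. The second bound, which uses the third refit, removes the disagreement from the leading term. We have not found it in earlier work.

\section{Black-Box Training with Bregman Loss}\label{sec:model}
The covariates $x_1,\dots,x_n$ are fixed. The labels are $y_i=f^*(x_i)+w_i\in\RR^K$, where the $w_i$ are independent with mean zero. The loss is the Bregman divergence of a convex potential $\phi$,
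\[
\ell(y,u)=D_\phi(y,u)=\phi(y)-\phi(u)-\ip{\nabla\phi(u)}{y-u}.
\]
A \emph{training algorithm} $\Alg$ is any map from label vectors to predictors with values in a given set $\cC$. It may use random seeds, shared between calls or not, that are independent of everything else. We condition on the seeds throughout. The predictor to be evaluated is $\hat f=\Alg(y)$.

\begin{assumption}\label{ass:phi}
The potential $\phi$ is differentiable at each point of a set $\mathcal U$ containing $\cC$ and all $f^*(x_i)$. For some norm $\|\cdot\|$ and some $\alpha>0$, we have $D_\phi(u,u')\ge\frac\alpha2\|u-u'\|^2$ for $u,u'\in\mathcal U$.
\end{assumption}

We measure derivatives in the rescaled dual norm $|\zeta|_\alpha=\|\zeta\|_*/\sqrt{2\alpha}$. For $u\in\cC$, define the pointwise excess risk and the pointwise optimism
\[
e_i(u)=D_\phi(f^*(x_i),u),\qquad z_i(u)=\ip{w_i}{\nabla\phi(u)-\nabla\phi(f^*(x_i))}.
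\]

\begin{proposition}\label{prop:geom}
Under Assumption~\ref{ass:phi}, for all $u,u'\in\cC$ and $\zeta\in\RR^K$,
\[
|\ip{u-f^*(x_i)}{\zeta}|\le2\sqrt{e_i(u)}\,|\zeta|_\alpha,\qquad
\big|\sqrt{e_i(u)}-\sqrt{e_i(u')}\big|\le|\nabla\phi(u)-\nabla\phi(u')|_\alpha .
\]
\end{proposition}

\begin{assumption}\label{ass:noise}
There are constants $0\le\kappa\le B$ such that
\[
\EE z_i(u)^2\le\kappa e_i(u)\ \text{ and }\ e_i(u)\le B\quad(i\in[n],\ u\in\cC),\qquad
\sum_{i=1}^n\PP\Big(\sup_{u\in\cC}|z_i(u)|>B\Big)\le\delta .
\]
\end{assumption}
The first inequality is the usual Bernstein condition for fast rates. The constant $B$ will enter only the remainder of our bound.

\begin{example}[Smooth potentials]\label{ex:smooth}
Let $\phi$ be $\alpha$-strongly convex and $\beta$-smooth on Euclidean $\RR^K$. Let $\cC$ be compact and $M=\max_i\sup_{u\in\cC}e_i(u)$. By \citet[Theorem 2.1.5]{N04},
\begin{equation}\label{eq:coco}
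\|\nabla\phi(u)-\nabla\phi(f^*(x_i))\|^2\le2\beta e_i(u).
\end{equation}
If $\mathrm{Cov}(w_i)\preceq\sigma^2I$ and $\sum_i\PP(\|w_i\|>W)\le\delta$, then Assumption~\ref{ass:noise} therefore holds with $\kappa=2\beta\sigma^2$ and $B=\max\{\kappa,M,W\sqrt{2\beta M}\}$.

For symmetric noise no moment bound is needed. Conditionally on the unordered pairs $\{w_i,-w_i\}$, the noises are still independent and centered, so our results apply with $\sigma=W=\max_i\|w_i\|$. This covers the setting of \citet{HS25a}.
\end{example}

\begin{example}[Cross-entropy]\label{ex:ce}
Let the labels be one-hot, let $\phi(u)=\sum_ku_k\log u_k$, and let $\cC$ consist of the probability vectors with all entries at least $e^{-b}$. The true class probabilities may be arbitrary positive numbers. Both assumptions hold, with the $\ell_1$ norm and
\[
\alpha=1,\qquad\kappa=b+2,\qquad B=2b+\log(n/\delta).
\]
See Appendix~\ref{app:model} for the verification.
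\end{example}

Expanding the loss gives $\ell(y_i,u)-\ell(y_i,f^*(x_i))=e_i(u)-z_i(u)$. Write $e_i=e_i(\hat f(x_i))$ and $z_i=z_i(\hat f(x_i))$. The \emph{excess risk} on new labels, its square root, and the \emph{true optimism} are
\[
\cE_{fix}(\hat f)=P_ne,\qquad r=\sqrt{\cE_{fix}(\hat f)},\qquad\Opt=P_nz .
\]
Our sign for $\Opt$ is that of \citet{W25}. It is opposite to that of \citet{HS25a}, which does not affect \eqref{eq:old}. We have the identity
\begin{equation}\label{eq:identity}
\cE_{fix}(\hat f)=\hat\cE+\Opt,\qquad
\hat\cE:=\frac1n\sum_{i=1}^n\big[\ell(y_i,\hat f(x_i))-\ell(y_i,f^*(x_i))\big].
\end{equation}

\section{Wild Refitting: Perturbation of the Perturbation}\label{sec:alg}
We first record that the existing guarantee does not extend to general algorithms.

\begin{proposition}\label{prop:fail}
There is a training algorithm for which, under square loss and Rademacher noise, every hypothesis of the main theorem of \citet{HS25a} other than exact minimization holds and \eqref{eq:old} fails, with probability tending to one as $n\to\infty$ for fixed $\delta$.
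\end{proposition}

Our scheme uses a recentering predictor $\tilde f$ that does not depend on the labels, such as a constant or the model before fine-tuning. On a random set $S$, we add to each label its residual $y_i-\tilde f(x_i)$ times a random sign. When the sign is negative the label becomes $\tilde f(x_i)$, so it is erased. A second refit uses the opposite signs. Each label in $S$ is then hidden from one of the two refits, and the two label vectors average to $y$. The third refit repeats the first, except that a small subset $T\subset S$ is left unperturbed.

\begin{algorithm}[ht]
\caption{Nested Wild Refitting with Bregman Loss}\label{alg}
\begin{algorithmic}
\Require Algorithm $\Alg$, labels $y$, fit $\hat f=\Alg(y)$, recentering predictor $\tilde f$, rates $0<q\le p\le1$.
\State Put each $i\in[n]$ in $S$ independently with probability $p$.
\State Put each $i\in S$ in $T$ independently with probability $q/p$.
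\State Draw independent Rademacher signs $\eps_1,\dots,\eps_n$.
\For{$i=1,\dots,n$}
\State $y_i^\pm=y_i\pm\mathbf 1\{i\in S\}\,\eps_i(y_i-\tilde f(x_i))$
\State $y_i^\circ=y_i+\mathbf 1\{i\in S\setminus T\}\,\eps_i(y_i-\tilde f(x_i))$
\EndFor
\State Refit: $f^+=\Alg(y^+)$, $f^-=\Alg(y^-)$, $f^\circ=\Alg(y^\circ)$.
\State For $i\in S$, set $f_i^\diamond=f^+(x_i)$ if $\eps_i=-1$, and $f_i^\diamond=f^-(x_i)$ if $\eps_i=+1$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
A wild label may lie outside the domain of $\phi$. Apart from the term $\phi(y)$, which does not affect training, the loss is affine in the label. Gradient-based training therefore still makes sense. Our guarantee holds however $\Alg$ treats such labels.
\end{remark}

\section{Bounding the Optimism and the Excess Risk in the Fixed Design}\label{sec:main}
Let $\hat\theta_i,\theta_i^\pm,\theta_i^\circ,\theta_i^\diamond$ be the values of $\nabla\phi$ at $\hat f(x_i),f^\pm(x_i),f^\circ(x_i),f_i^\diamond$. Our \emph{wild optimism} is
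\[
\WOpt=P_Sa,\qquad a_i=\ip{y_i-\hat f(x_i)}{\hat\theta_i-\theta_i^\diamond}.
\]
Its accuracy is governed by two observable quantities, the \emph{nonlinearity} $\nu$ and the \emph{local sensitivity} $\lambda$:
\[
\nu^2=P_S|\theta^++\theta^--2\hat\theta|_\alpha^2,\qquad
\lambda^2=P_T|\theta^+-\theta^\circ|_\alpha^2 .
\]
The first is a second difference. The second measures how far a prediction moves when its own label and a fraction $q$ of the others are changed. We also use the observable quantities
\[
s^2=P_S|\hat\theta-\theta^\diamond|_\alpha^2,\qquad v=\|a\|_S,\qquad
m=\max_{i\in S}\max\{|\theta_i^+-\hat\theta_i|_\alpha,\,|\theta_i^\circ-\hat\theta_i|_\alpha\},
\]
and the abbreviations
\[
\tau_p=\sqrt{\frac L{pn}},\quad\tau_q=\sqrt{\frac L{qn}},\quad
\bar\lambda=\lambda+4\tau_qm,\quad r_p=r+\sqrt B\tau_p,\quad r_q=r+\sqrt B\tau_q .
\]

The wild optimism uses residuals in place of the noise. The cost of this substitution is the \emph{pilot error}
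\[
A_n=P_S\pi,\qquad\pi_i=\ip{\hat f(x_i)-f^*(x_i)}{\hat\theta_i-\theta_i^\diamond}.
\]
The key lemma bounds it using only the randomness of Algorithm~\ref{alg}.

\begin{lemma}\label{lem:pilot}
Let Assumptions~\ref{ass:phi} and~\ref{ass:noise} hold. For every algorithm, with probability at least $1-6\delta$ conditionally on $y$, we have $\|\sqrt e\|_S\le r_p$ and
\[
|A_n|\le2\min\{r_ps,\ r_p\nu+r_q\bar\lambda\}.
\]
\end{lemma}

The first bound is Cauchy--Schwarz, and it pays for the whole movement $s$ of the refits. For the second, we show that $A_n$ is, up to the nonlinearity, a correlation between the signs $\eps_i$ and a function of those signs. It is thus an optimism in its own right, for a noise that we generated ourselves. Its summands are products of two small quantities, so a very small subsample $T$ represents it well. The third refit hides the signs in $T$, and because $T$ is small it stays close to the first refit.

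\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:phi} and~\ref{ass:noise} hold, let $\Alg$ be any training algorithm, and let $0<q\le p\le1$. With probability at least $1-16\delta$,
\begin{equation}\label{eq:main}
|\Opt-\WOpt|\le2h\sqrt{\cE_{fix}(\hat f)}+R,
\end{equation}
where
\[
h=2\sqrt\kappa\,\tau_p+\nu+\bar\lambda,\qquad
R=\tau_p\big(2v+7\sqrt B\,s+10B\tau_p\big)+2\sqrt B\big(\tau_p\nu+\tau_q\bar\lambda\big).
\]
On the same event, \eqref{eq:main} also holds with $(\nu,\bar\lambda)$ replaced by $(s,0)$ in $h$ and $R$.
\end{theorem}

Given $\kappa$ and $B$, the only unknown on the right of \eqref{eq:main} is the excess risk. It appears under a square root, so \eqref{eq:identity} lets us solve for it.

\begin{corollary}\label{cor:risk}
Let $\Gamma\ge\hat\cE$, and let $(h,R)$ be either pair in Theorem~\ref{thm:main}. Define
\[
U=h+\sqrt{h^2+\Gamma+\WOpt+R}.
\]
On the event of that theorem the radicand is nonnegative, and
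\[
\cE_{fix}(\hat f)\le U^2,\qquad|\Opt-\WOpt|\le2hU+R,\qquad U\le r+2h+\sqrt{\Gamma-\hat\cE+2R}.
\]
\end{corollary}

\paragraph{The choice of $\Gamma$.}
The training error is always admissible, and it is the choice made by \citet{HS25a}. Without information on $f^*$ or a lower bound on the noise, one cannot do better: the labels could be noiseless, and then the excess risk equals the training error. If $f^*$ belongs to a class over which $\hat f$ minimizes the training loss to within $\eta$, then $\Gamma=\eta$ is admissible. Even in this case, nothing is required of the refits.

\paragraph{The size of the error.}
Validity does not depend on the refits being close to $\hat f$, but the width does. In Example~\ref{ex:smooth}, inequality \eqref{eq:coco} gives $s\le\sqrt{\beta/\alpha}\,(r_p+r_\diamond)$ on the event of the theorem, where $r_\diamond^2=P_S[e_i(f_i^\diamond)]$ is the excess risk of the refits at the hidden labels. For bounded labels we also have $v=O(s)$. The last assertion of Theorem~\ref{thm:main} then gives an error $O(r^2+r_\diamond^2+\tau_p^2)$ for every algorithm. The next section shows that it can be much smaller.

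\section{Bounding the Evaluation Error from Above and Below}\label{sec:sharp}
In this section $K=1$, $\phi(u)=u^2/2$, $\cC=[-2,2]$ and $\tilde f=0$. The covariates are distinct, and we identify a predictor with its vector of values on them.

\begin{definition}\label{def:smooth}
An algorithm is \emph{smooth with $d$ degrees of freedom} if, for every $y\in[-1,1]^n$, there are a matrix $H$ and positive semidefinite matrices $Q_1,\dots,Q_n$ such that, for all $i$ and all $\xi\in[-1,1]^n$,
\[
|\Alg(y+\xi)_i-\Alg(y)_i-(H\xi)_i|\le\xi^\top Q_i\xi,\qquad
\max\Big\{|H_{ii}|,\ \sum_jH_{ij}^2,\ \operatorname{tr}Q_i\Big\}\le\frac dn .
\]
\end{definition}

An example is $\Alg(y)_i=\psi((Gy)_i)$, where $\psi:\RR\to\cC$ and $\psi'$ are $1$-Lipschitz, and $|G_{ii}|$ and $\sum_jG_{ij}^2$ are at most $d/n$. The map $\psi$ may be a link function, or a soft clipping that equals the identity on $[-1,1]$. The condition on $G$ holds whenever $0\preceq G\preceq I$ and all leverages $G_{ii}$ are at most $d/n$. This includes least squares, kernel ridge regression and early-stopped gradient descent with such leverages. It also holds for $k$ nearest neighbors with $d=n/k$.

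\begin{theorem}\label{thm:rate}
Let $|y_i|\le1$, and let $\Alg$ be smooth with $1\le d\le n/\log n$ degrees of freedom. Run Algorithm~\ref{alg} with $p=1$ and $q=\sqrt{(\log n)/n}$, and put $\gamma_n=n^{-1/2}+d\sqrt{\log n}/n$. For fixed $\delta$, we have $h=O_P(\gamma_n)$ and $R=O_P(\gamma_n\sqrt{d/n})$. Consequently,
\[
|\Opt-\WOpt|=O_P\Big(\big(r+\sqrt{d/n}\big)\gamma_n\Big).
\]
\end{theorem}

\paragraph{Illustration of Theorem~\ref{thm:rate}:}
The procedure knows neither $d$ nor that the algorithm is smooth. Suppose that the excess risk is $O_P(d/n)$. The error is then $o_P(d/n)$ whenever $1\ll d\ll n/\log n$, and it is $O_P(\sqrt d/n)$ for $d\le\sqrt{n/\log n}$.

For comparison, take well-specified, unconstrained least squares with a hat matrix $G$ of rank $d$, so that $\Opt=\|Gw\|_n^2$. At the smallest admissible radius, the wild optimism in \eqref{eq:old} equals $3\|Gw\|_n\|G(\eps\odot(y-\hat f))\|_n$. It is three times too large even when the symmetrized residuals imitate the noise perfectly. The same example shows what the third refit contributes. For labels $\pm1$ we have $\EE s^2\ge pd/(2n)$. With $r$ of order $\sqrt{d/n}$, balancing $rs$ against $r\tau_p$ gives only $d^{3/4}/n$.

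We turn to lower bounds. An \emph{evaluator} is any randomized function $\widehat O$ of the labels. It may depend on $\Alg$ in any way, so it is allowed unlimited refits.

\begin{theorem}\label{thm:lower}
Let $0<\eta\le1/2$.
\begin{enumerate}
\item[(a)] Let $k\in[n]$, $r_0=\sqrt{k/(2n)}$ and $\Omega_k=\{\pm1\}^k\times\{0\}^{n-k}$. Suppose that $\Alg(y)=\eta y$ for $y\in\Omega_k$. For every evaluator there are $f^*$ and independent symmetric noises with $|w_i|\le1$ such that $y\in\Omega_k$ and $r\le r_0$ surely, and
\[
\PP\big(|\widehat O-\Opt|\ge\eta r_0^2\big)\ge1/2 .
\]
\item[(b)] Let $\Alg$ always return the constant $\eta$, let the noise be standard normal, and let $0<t\le\eta\sqrt n$. For every evaluator there is a constant function $f^*$ such that $r\le\sqrt2\,\eta$ and
\[
\PP\big(|\widehat O-\Opt|\ge\eta t/\sqrt n\big)\ge\Phi(-t)/2 .
\]
\end{enumerate}
\end{theorem}

Part (a) applies to two extreme algorithms. If $\Alg(y)=\eta y$ on all of $[-2,2]^n$, then $\nu=0$ and $\EE\lambda^2=\eta^2r_0^2$, so the lower bound is $r_0(\EE\lambda^2)^{1/2}$. If instead $\Alg$ vanishes outside $\Omega_k$, then all three refits vanish as soon as $S\setminus T$ meets $[k]$. In that case $\lambda=0$ and $\nu^2=4\eta^2r_0^2\,|S\cap[k]|/(pk)$, so the lower bound is about $r_0\nu/2$. In both examples, the other terms of \eqref{eq:main} tend to zero in probability when $k=n$ and $qn\to\infty$. Hence neither $r\lambda$ nor $r\nu$ can be removed.

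Part (b), with $t$ of order $\sqrt L$, matches the term $r\sqrt\kappa\,\tau_p$ for fixed $p$, even when the noise law is known. It also holds for labels $\pm1$, with $\Phi(-t)$ replaced by $\Phi(-t)+o(1)$ for fixed $t$. So the term $r/\sqrt n$ in Theorem~\ref{thm:rate} cannot be improved either.

\section{Discussion}
Wild refitting does not need an optimization oracle. Perturbations that hide labels estimate the optimism of any algorithm, and a further perturbation that hides signs controls the pilot error. Regularity of the algorithm affects only the width of the bound, and the procedure measures it.

Several limitations remain. The design is fixed, the noises are independent, and upper bounds on $\kappa$ and $B$ must be supplied. The lower bounds are worst-case statements. They do not show that the remainder $R$, or the dependence on $p$ and $q$, is optimal. It would be interesting to know whether a few more refits can replace $\nu$ by a higher-order difference, and how large $\nu$ and $\lambda$ are for networks trained in practice.

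\appendix
\section{Supporting Lemmas}
\begin{lemma}[Bernstein and Hoeffding; \citealp{BLM13}, Theorems 2.10 and 2.8]\label{lem:bern}
Let $X_i$ be independent, with $|X_i|\le b$ and $\sum_i\EE X_i^2\le\sigma^2$. Each of the two inequalities
\[
\pm\sum_i(X_i-\EE X_i)\le\sigma\sqrt{2L}+bL/3
\]
holds with probability at least $1-\delta$. For fixed numbers $c_i$ and independent Rademacher signs $\eps_i$, we have $|\sum_i\eps_ic_i|\le(2L\sum_ic_i^2)^{1/2}$ with probability at least $1-2\delta$.
\end{lemma}

\begin{lemma}\label{lem:root}
Let $X$ be a sum of independent variables with values in $[0,b]$, and let $\mu=\EE X$. Each of the inequalities $\sqrt X\le\sqrt\mu+\sqrt{bL}$ and $\sqrt\mu\le\sqrt X+2\sqrt{bL}$ holds with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:bern} with $\sigma^2=b\mu$. The upper tail gives $X\le\mu+\sqrt{2b\mu L}+bL/3\le(\sqrt\mu+\sqrt{bL})^2$. The lower tail gives $(\sqrt\mu-\sqrt{bL/2})^2\le X+5bL/6$, and $\sqrt{1/2}+\sqrt{5/6}<2$.
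\end{proof}

\section{Proofs in Sections~\ref{sec:model} and~\ref{sec:alg}}\label{app:model}
\begin{proof}[Proof of Proposition~\ref{prop:geom}]
The first claim follows from $\|u-f^*(x_i)\|\le\sqrt{2e_i(u)/\alpha}$. For the second, let $\zeta=\nabla\phi(u)-\nabla\phi(u')$. Then
\[
D_\phi(u,u')=\ip{\zeta}{u-u'}-D_\phi(u',u)\le\|\zeta\|_*\|u-u'\|-\tfrac\alpha2\|u-u'\|^2\le|\zeta|_\alpha^2 .
\]
The three-point identity and the first claim give
\[
e_i(u')=e_i(u)+D_\phi(u,u')+\ip{f^*(x_i)-u}{\zeta}\le\big(\sqrt{e_i(u)}+|\zeta|_\alpha\big)^2 .
\]
Exchanging $u$ and $u'$ completes the proof.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:ce}]
Assumption~\ref{ass:phi} is Pinsker's inequality. The variance bound is a standard property of likelihood ratios, which we prove for completeness. Fix $i$ and $u\in\cC$. Let $\mu=f^*(x_i)$, let $Y\sim\mu$ be the observed class, and put $X=\log(\mu_Y/u_Y)\le b$. Then
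\[
e_i(u)=\EE X\in[0,b],\qquad z_i(u)=\EE X-X,\qquad\EE e^{-X}=1 .
\]
The function $g(x)=(e^{-x}-1+x)/x^2=\int_0^1(1-t)e^{-tx}\,dt$ is decreasing. The inequality $g(b)\ge1/(b+2)$ is equivalent to $\tanh(b/2)\le b/2$, so it holds. Hence
\[
\EE z_i(u)^2\le\EE X^2\le(b+2)\,\EE[e^{-X}-1+X]=(b+2)e_i(u).
\]
Next, $\sup_u|z_i(u)|\le b+\log(1/\mu_Y)$. Since $\cC$ is nonempty, $K\le e^b$, so $\PP(\log(1/\mu_Y)>t)\le Ke^{-t}\le e^{b-t}$. Take $t=b+\log(n/\delta)$. Finally, $\kappa\le B$ because $L>2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
We spell out \eqref{eq:old} for square loss, $f^*=0$, and the class of all vectors in $[-1,1]^n$. With $\tilde w=y-\hat f$, the refit is $g=\Alg(\hat f-\rho\,\eps\odot\tilde w)$. The radius condition is $D:=\|g-\hat f\|_n\ge3\|\hat f\|_n$. The wild optimism is $-P_n[\eps\tilde w(g-\hat f)]$, and the deviation term is $O(D\|w\|_\infty\sqrt{L/n})$. The pilot error is the supremum of $P_n[\eps\hat f(\hat f-f)]$ over $f$ in the class with $\|f-\hat f\|_n\le D$, so it is at most $D\|\hat f\|_n$.

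Let $\Alg(y)=y/10$ for $y\in\{-1,0,1\}^n$, and let $\Alg$ return the constant $2/5$ otherwise. With Rademacher noise, $\|\hat f\|_n=\Opt=1/10$. For $\rho=1$, the $i$th wild label is $y_i$ or $-4y_i/5$, according to $\eps_i$. So $g\equiv2/5$ with probability $1-2^{-n}$. On this event $3/10\le D\le1/2$, the radius condition holds, and the pilot error is at most $1/20$. Also, the wild optimism equals an average of the signs with bounded coefficients that depend only on $y$, so it is $O_P(n^{-1/2})$. The right side of \eqref{eq:old} is therefore at most $1/20+o_P(1)$, while the left side is $1/10$.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:pilot}}
Condition on $y$, and put $u_i=\hat f(x_i)-f^*(x_i)$. The numbers $e_i\in[0,B]$ are now fixed. The sets $S$ and $T$ each contain the indices independently, with probabilities $p$ and $q$ respectively. By Lemma~\ref{lem:root}, with probability at least $1-2\delta$,
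\begin{equation}\label{eq:radii}
\|\sqrt e\|_S\le r_p,\qquad\|\sqrt e\|_T\le r_q .
\end{equation}
Proposition~\ref{prop:geom} gives
\begin{equation}\label{eq:pi}
|\pi_i|\le2\sqrt{e_i}\,|\hat\theta_i-\theta_i^\diamond|_\alpha .
\end{equation}
By Cauchy--Schwarz, $|A_n|\le2r_ps$ on \eqref{eq:radii}.

For the second bound, checking the two values of $\eps_i$ shows that, for $i\in S$,
\[
\hat\theta_i-\theta_i^\diamond=\eps_i(\theta_i^+-\hat\theta_i)+\mathbf 1\{\eps_i=1\}(2\hat\theta_i-\theta_i^+-\theta_i^-).
\]
Define $X_i=\eps_i\ip{u_i}{\theta_i^+-\hat\theta_i}$ and $X_i^\circ=\eps_i\ip{u_i}{\theta_i^\circ-\hat\theta_i}$. Proposition~\ref{prop:geom} and Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
|A_n-P_SX|\le2\nu\|\sqrt e\|_S,\qquad|P_TX-P_TX^\circ|\le2\lambda\|\sqrt e\|_T .
\end{equation}
It remains to bound $P_SX-P_TX$ and $P_TX^\circ$.

First condition on $(y,S,\eps)$. The refit $f^+$ does not depend on $T$, so the $X_i$ are fixed. They satisfy $|X_i|\le2m^+\sqrt{e_i}$, where $m^+=\max_{i\in S}|\theta_i^+-\hat\theta_i|_\alpha\le m$. The variables $\mathbf 1\{i\in T\}X_i$, $i\in S$, are independent and bounded by $2\sqrt B\,m^+$. Their means sum to $qnP_SX$, and their second moments sum to $qn\|X\|_S^2$. By Lemma~\ref{lem:bern}, with probability at least $1-2\delta$,
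\begin{equation}\label{eq:sub2}
|P_SX-P_TX|\le2\sqrt2\,\tau_qm\|\sqrt e\|_S+\tfrac23\sqrt B\,m\tau_q^2 .
\end{equation}

Next condition instead on $(y,S,T,(\eps_j)_{j\notin T})$. This fixes $f^\circ$, while the signs in $T$ remain independent and uniform. By Hoeffding's inequality, with probability at least $1-2\delta$,
\begin{equation}\label{eq:hoef}
|P_TX^\circ|\le\sqrt2\,\tau_q\|X^\circ\|_T\le2\sqrt2\,\tau_qm\|\sqrt e\|_T .
\end{equation}

By a union bound, \eqref{eq:radii}, \eqref{eq:sub2} and \eqref{eq:hoef} hold together with probability at least $1-6\delta$. Combine them with \eqref{eq:cs}, using $r_p\le r_q$ and $\sqrt B\tau_q\le r_q$. We obtain
\[
|A_n|\le2r_p\nu+2r_q\lambda+\big(4\sqrt2+\tfrac23\big)r_q\tau_qm\le2r_p\nu+2r_q\bar\lambda .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Write $\tau=\tau_p$. For $i\in S$, put $z_i^\diamond=z_i(f_i^\diamond)$ and $e_i^\diamond=e_i(f_i^\diamond)$. Since $w_i=(y_i-\hat f(x_i))+(\hat f(x_i)-f^*(x_i))$,
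\begin{equation}\label{eq:point}
z_i=z_i^\diamond+\ip{w_i}{\hat\theta_i-\theta_i^\diamond}=z_i^\diamond+a_i+\pi_i .
\end{equation}
Applying $P_S$ gives the exact decomposition
\begin{equation}\label{eq:decomp}
\Opt-\WOpt=(P_nz-P_Sz)+P_Sz^\diamond+A_n .
\end{equation}
Let $E_0$ be the event that $\sup_{u\in\cC}|z_i(u)|\le B$ for every $i$. It depends only on $y$, and $\PP(E_0^c)\le\delta$.

\paragraph{Step 1: the original fit does not see $S$.}
Condition on a value of $y$ in $E_0$. The $z_i$ are then fixed and bounded by $B$. Apply Lemma~\ref{lem:bern} to $\mathbf 1\{i\in S\}z_i$ and Lemma~\ref{lem:root} to $\mathbf 1\{i\in S\}z_i^2$. With probability at least $1-3\delta$,
\begin{equation}\label{eq:step1}
|P_nz-P_Sz|\le\sqrt2\,\tau\|z\|_n+\tfrac13B\tau^2,\qquad\|z\|_n\le\|z\|_S+2B\tau .
\end{equation}

\paragraph{Step 2: the refits do not see the erased labels.}
In this step we do not condition on $E_0$. Define
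\[
S_\pm=\{i\in S:\eps_i=\pm1\},\qquad t_i=z_i^\diamond\mathbf 1\{|z_i^\diamond|\le B\},\qquad
V_\pm^2=\frac{\kappa}{pn}\sum_{i\in S_\pm}e_i^\diamond .
\]
Condition on $(S,\eps,(y_j)_{j\notin S_-})$. Since $y_i^+=\tilde f(x_i)$ on $S_-$, this fixes $f^+$. It therefore fixes $V_-$ and $f_i^\diamond$ for $i\in S_-$. The noises in $S_-$ remain independent, with their original laws. So the variables $z_i^\diamond$, $i\in S_-$, are independent and centered, and their second moments sum to at most $pnV_-^2$. Two applications of Cauchy--Schwarz bound the bias caused by truncation:
\[
\frac1{pn}\Big|\sum_{i\in S_-}\EE t_i\Big|
\le\frac1{pn}\sum_{i\in S_-}\sqrt{\kappa e_i^\diamond\,\PP(|z_i^\diamond|>B)}
\le V_-\sqrt{\frac\delta{pn}}\le\frac{\tau V_-}4 .
\]
Apply Lemma~\ref{lem:bern} to $t_i$ and Lemma~\ref{lem:root} to $t_i^2$. With probability at least $1-3\delta$,
\[
\frac1{pn}\Big|\sum_{i\in S_-}t_i\Big|\le\big(\sqrt2+\tfrac14\big)\tau V_-+\tfrac13B\tau^2,\qquad
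\Big(\frac1{pn}\sum_{i\in S_-}t_i^2\Big)^{1/2}\le V_-+B\tau .
\]
The same argument applies to $S_+$ and $f^-$. Let $V=(V_+^2+V_-^2)^{1/2}=\sqrt\kappa\,\|\sqrt{e^\diamond}\|_S$. Take a union bound over the two halves, and use $V_++V_-\le\sqrt2V$ and the triangle inequality in $\RR^2$. With probability at least $1-6\delta$,
\begin{equation}\label{eq:step2}
|P_St|\le\tfrac52\tau V+\tfrac23B\tau^2,\qquad\|t\|_S\le V+\sqrt2B\tau .
\end{equation}

\paragraph{Step 3: combining the bounds.}
The event $E_0$, the bounds \eqref{eq:step1} and \eqref{eq:step2}, and the conclusion of Lemma~\ref{lem:pilot} hold together with probability at least $1-(1+3+6+6)\delta=1-16\delta$. We work on this event, where $t=z^\diamond$.

By \eqref{eq:pi} and $e_i\le B$, we have $\|\pi\|_S\le2\sqrt B\,s$. So \eqref{eq:point}, \eqref{eq:step1} and \eqref{eq:step2} give
\[
\|z\|_n\le V+v+2\sqrt B\,s+(2+\sqrt2)B\tau .
\]
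Substituting this into \eqref{eq:step1} and adding \eqref{eq:step2},
\begin{align*}
|P_nz-P_Sz|+|P_Sz^\diamond|
&\le\big(\sqrt2+\tfrac52\big)\tau V+\sqrt2\,\tau v+2\sqrt{2B}\,\tau s+(3+2\sqrt2)B\tau^2\\
&\le4\tau V+2\tau v+3\sqrt B\,\tau s+6B\tau^2 .
\end{align*}
The second inequality of Proposition~\ref{prop:geom}, together with $\|\sqrt e\|_S\le r_p$ and $\kappa\le B$, yields
\[
V\le\sqrt\kappa\,(r_p+s)\le\sqrt\kappa\,r+B\tau+\sqrt B\,s .
\]
It follows from \eqref{eq:decomp} that
\[
|\Opt-\WOpt|\le4\sqrt\kappa\,\tau r+\tau\big(2v+7\sqrt B\,s+10B\tau\big)+|A_n| .
\]
The two bounds on $|A_n|$ in Lemma~\ref{lem:pilot} give the two assertions. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}
By \eqref{eq:identity} and \eqref{eq:main}, $r^2\le\Gamma+\WOpt+2hr+R$. Equivalently, $(r-h)^2\le h^2+\Gamma+\WOpt+R$. So the radicand is nonnegative and $r\le U$. Substituting $r\le U$ into \eqref{eq:main} gives the second claim. The other side of \eqref{eq:main} gives $\WOpt\le r^2-\hat\cE+2hr+R$. The radicand is therefore at most $(r+h)^2+\Gamma-\hat\cE+2R$, and the last claim follows. \qed

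\section{Proofs in Section~\ref{sec:sharp}}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The assumptions hold for every $\delta$, with $\alpha=1$, $\kappa=2$ and $B=6$. Put $\omega=d/n$, so that $\omega\log n\le1$. Condition on $y$, and take $H$ and $Q_i$ from Definition~\ref{def:smooth}. All bounds below are uniform in $y$.

Let $\xi$ be any of $y^+-y$, $y^--y$ and $y^\circ-y$. Given $T$, its coordinates are independent, symmetric and bounded by one. For a unit vector $g$, the variable $\ip g\xi$ is thus $1$-sub-Gaussian, which implies $\EE\exp(\ip g\xi^2/4)\le\sqrt2$. By the spectral theorem and Jensen's inequality,
\[
\EE\big[\exp\big(\xi^\top Q\xi/(4\omega)\big)\mid T\big]\le\sqrt2
\qquad\text{whenever }Q\succeq0\text{ and }\operatorname{tr}Q\le\omega .
\]
This applies to both $\xi^\top Q_i\xi$ and $(H\xi)_i^2$. Each of them therefore has second moment $O(\omega^2)$ given $T$, and a maximum over $i$ that is $O_P(\omega\log n)$. The linear terms cancel in $f^++f^--2\hat f$, and $|y_i-\hat f(x_i)|\le3$. Hence
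\[
\nu=O_P(\omega),\qquad s=O_P(\sqrt\omega),\qquad v\le3\sqrt2\,s,\qquad m=O_P(\sqrt{\omega\log n}).
\]

Expanding both refits around $y$ shows that $f^+(x_i)-f^\circ(x_i)$ equals $\sum_{j\in T}H_{ij}\eps_jy_j$ plus a remainder whose second moment given $T$ is $O(\omega^2)$. Given $i\in T$, the sum has second moment at most $H_{ii}^2+q\sum_{j\ne i}H_{ij}^2\le\omega^2+q\omega$. So $\EE\lambda^2=O(\omega^2+q\omega)$. Since $\log n=q^2n$, we also have $\tau_qm=O_P(\sqrt{q\omega})$. Thus $\bar\lambda=O_P(\omega+\sqrt{q\omega})$.

Now $\sqrt{q\omega}=(n^{-1/2}\cdot\omega\sqrt{\log n})^{1/2}\le\gamma_n$, which gives $h=O_P(\gamma_n)$. Because $1/n\le\omega\le1$, the terms of $R$ that contain $\tau_p$ are $O_P(\sqrt{\omega/n})$. Using $1/(qn)\le q$, the remaining term satisfies
\[
\tau_q\bar\lambda=O_P\big(\omega\sqrt q+\sqrt{\omega/n}\big)=O_P(\gamma_n\sqrt\omega).
\]
Hence $R=O_P(\gamma_n\sqrt\omega)$. The last claim follows from Theorem~\ref{thm:main}, since $\delta$ can be taken arbitrarily small and $\WOpt$ does not depend on it.
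\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) In the first instance, $f^*=0$ and $w$ is uniform on $\Omega_k$. Then $\Opt=\eta k/n=2\eta r_0^2$ and $r=\eta r_0$. For each $\sigma\in\Omega_k$, consider also the instance with $f^*=\sigma$ and $w=0$. There $\Opt=0$ and $r=(1-\eta)r_0$.

If $\sigma$ is drawn uniformly, then $y$, and hence $\widehat O$, has the same law as in the first instance. If $\widehat O\le\eta r_0^2$ with probability at least $1/2$ under this law, the first instance proves the claim. Otherwise, for some $\sigma$ we have $\widehat O>\eta r_0^2$ with probability at least $1/2$, and that instance proves it.

(b) Let $\gamma=t/\sqrt n$, and consider $f^*\equiv\mu$ with $\mu=\pm\gamma$. In both cases $r=|\eta-\mu|/\sqrt2\le\sqrt2\,\eta$. With $\bar y=P_ny$, the optimism is $O_\mu(y)=(\bar y-\mu)(\eta-\mu)$. On $\{\bar y\ge0\}$,
\[
O_{-\gamma}(y)-O_\gamma(y)=2\gamma(\bar y+\eta)\ge2\gamma\eta,
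\]
so $\widehat O$ is at distance at least $\gamma\eta$ from one of the two values. On the same set, the likelihood under $\gamma$ is at least the likelihood under $-\gamma$. Therefore
\[
\PP_\gamma\big(|\widehat O-O_\gamma|\ge\gamma\eta\big)+\PP_{-\gamma}\big(|\widehat O-O_{-\gamma}|\ge\gamma\eta\big)\ge\PP_{-\gamma}(\bar y\ge0)=\Phi(-t),
\]
and one of the two terms is at least $\Phi(-t)/2$. For independent labels $\pm1$ with mean $\mu$ the argument is unchanged, and $\PP_{-\gamma}(\bar y\ge0)\to\Phi(-t)$ by the central limit theorem.
\end{proof}

\end{document}
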